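\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{{\cal P}}
\newcommand{\cK}{{\cal K}}

\begin{document}

\title{DETECTION LIMITS FOR THE SPECTRUM AND COHERENCY OF DOUBLY STOCHASTIC SPIKE TRAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The finite size correction of Jarvis and Mitra leads to a design rule under which $N_s$ spikes cannot resolve a spectral feature of relative size below order $N_s^{-1/2}$. This paper determines the corresponding limit for arbitrary tests of a homogeneous Poisson process against a specified doubly stochastic one, with at least one expected spike per trial. Suppose that the rate is a fixed function of a stationary Gaussian process, with a finite third moment and a non-zero linear component. The smallest detectable feature, over all spectra, is then shown to be of exact order $1/N_s$. The asymptotic lower bound has a constant which does not depend on the function, and the sharp constant is found in the low variance, nearly linear, limit. At this scale the likelihood ratio is asymptotically a product over pairs of spikes, and the best power is that of an experiment in which the pairs form a Poisson process. The same order holds for the coherence of two cells with comparable rates and similarly weak spectra. If the Gaussian assumption is replaced by the requirement that the rate not exceed $A$ times its mean, the limit for a single trial falls to $A^{-N_s(1+o(1))}$, and a square wave of random frequency attains it.
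\end{abstract}

\section{Introduction}

The number of spikes that can be recorded from a cell is usually limited, and it is important to know what this implies for the detection of temporal structure. Jarvis and Mitra (2001) studied the question for a Poisson process whose rate is a low variance Gaussian process. They found that direct, lag window and multitaper estimates of the spectrum have at most about $2N_s$ degrees of freedom, where $N_s$ is the expected number of spikes. Their design curves accordingly end at a smallest feature, of order $N_s^{-1/2}$. That calculation concerns particular estimators. It leaves open whether the spike count sets a limit for every method of analysis, and where that limit lies.

The term responsible for the correction comes from pairing each spike with itself. This term is familiar (Bartlett, 1963; Rajala et al., 2023), and omitting it is an old device in the analysis of randomly sampled signals (Masry, 1978). Less is known about optimality. Mastrilli (2025) obtained minimax rates for estimating a spectrum of fixed smoothness at unit intensity in a growing window, with a lower bound based on the $\chi^2$ divergence of a doubly stochastic process. The accompanying risk bound for multitaper estimates still contains an inverse square root of the count. Cadre et al.\ (2016) found the local power of two overdispersion tests, and Tchouanti et al.\ (2024) studied separation rates for synchrony in other spiking models. These results do not give the smallest feature, over all bandwidths, that a given number of spikes can reveal.

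This paper begins by setting out the model and some examples. Next a bound is given which holds for every test and sample size. The main result then identifies the likelihood ratio, for Gaussian driven rates with features of order $1/N_s$, as a product over pairs of spikes. Such products are used as composite likelihoods when the true likelihood is intractable (Guan, 2006; Waagepetersen, 2007), and Poisson limits for close pairs are classical (Silverman and Brown, 1978; Decreusefond et al., 2016). The new point is that the product is asymptotically the \emph{true} likelihood ratio, whatever the shape of the spectrum, so that no statistic of higher order can improve on it. The design limit and its counterpart for the coherency follow. A final result gives the exponentially smaller limit for rates which are merely bounded. Proofs are collected in the appendices.

\section{The model and its population measures}

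\subsection{Rate functions and feature size}

There are $N_T$ independent trials of duration $T$. In each, spikes are drawn from a Poisson process with random rate $\lambda(1+X(t))$. The process $X\ge-1$ is stationary, measurable and mean square continuous, with mean zero, variance $\sigma^2$ and autocovariance $r(\tau)$. The expected number of spikes is $N_s=N_T\lambda T$, and it is assumed throughout that $\lambda T\ge1$. The spectrum of the spike train and its feature size are
\begin{equation}
S(f)=\lambda+\lambda^2\hat r(f),\qquad \alpha=\operatorname*{ess\,sup}_f\frac{S(f)-\lambda}{\lambda},
\end{equation}
where $\hat r$ is the spectral density of $X$. If there is no density then $\alpha=\infty$.

It is convenient to regard the trials as one domain $D$, a disjoint union of $N_T$ copies of $[0,T]$, carrying the measure $d\mu=\lambda\,dt$ of total mass $N_s$. Integrals with no differential are taken with respect to $\mu$ in each variable. The kernel $r(s,t)$ is $r(s-t)$ within a trial and zero between trials. By Parseval's identity its operator norm on $L^2(\mu)$ is at most $\alpha$. Evaluating its quadratic form at the functions $1$ and $X$, and taking the expectation in the second case, gives
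\begin{equation}
\iint r\le\alpha N_s,\qquad d^2:=\frac12\iint r^2\le\frac12\sigma^2\alpha N_s. \label{basic}
\end{equation}

\subsection{Gaussian driven rates}

Except in section \ref{periodic} the rate has the form $1+X(t)=g(G(t))$. Here $G$ is a stationary Gaussian process with mean zero, unit variance and continuous autocorrelation $\rho$. With $Z$ a standard normal variable, the link $g\ge0$ is called \emph{admissible} if
\begin{equation}
E\{g(Z)\}=1,\qquad E\{g(Z)^3\}<\infty,\qquad c_1:=E\{Zg(Z)\}\ne0 .
\end{equation}
If $c_k$ are the coefficients of $g$ in the orthonormal Hermite polynomials then
\begin{equation}
r=\sum_{k\ge1}c_k^2\rho^k,\qquad \sigma^2=\sum_{k\ge1}c_k^2. \label{herm}
\end{equation}
Each $\rho^k$ is positive semidefinite. Hence the operator norm of $\rho$ on $L^2(\mu)$ is at most $\eps:=\alpha/c_1^2$.

\subsection{Detection}

The null hypothesis $P_0$ is the homogeneous Poisson process of rate $\lambda$. Fix a significance level $p$ and a required power $\cP$, with $0<p<\cP<1$. For a given rate process, $L$ denotes the likelihood ratio and $\beta$ the greatest power of any test of level $p$, randomized tests included. For a given link and given $\lambda,T,N_T$, the \emph{detection limit} is
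\begin{equation}
\alpha_*=\inf\{\alpha:\ \mbox{some $\rho$ has feature size $\alpha$ and }\beta\ge\cP\}.
\end{equation}
As is usual in a design calculation, the test may be adapted to the spectrum being sought. When $N_s\to\infty$, all of $\lambda$, $T$, $N_T$ and $\rho$ may vary but the link is held fixed.

\section{Examples and interpretation}

\subsection{Example links}

Every non-constant monotone link with mean one and a finite third moment is admissible. This covers exponential, logistic and threshold links. The model of Jarvis and Mitra, made into a valid process by rectifying the rate, is
\begin{equation}
g(u)=(1+au)_+/E\{(1+aZ)_+\},\qquad a>0. \label{rect}
\end{equation}
Its Lipschitz constant is $\ell=a/E\{(1+aZ)_+\}$, and $\ell\,\Phi(1/a)=c_1\le\sigma\le\ell$, where $\Phi$ is the standard normal distribution function. Thus $\sigma\to0$ and $c_1/\sigma\to1$ as $a\to0$.

\subsection{Example spectrum}

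Let $G$ have spectral density $1/(2B)$ on a band $f_0\le|f|\le f_0+B$, and hold $b=N_s\lambda/(2B)$ fixed as $N_s\to\infty$. Then $BT\to\infty$. Since $\int\rho^2d\tau=1/(2B)$ and $|\rho(\tau)|\le1/(\pi B|\tau|)$, it follows that $\iint\rho^2\to b$. Every power of $\rho$ has spectral density at most $1/(2B)$ and a non-negative double integral. Equation \ref{herm} therefore gives
\begin{equation}
\alpha N_s\le\sigma^2b,\qquad d^2\ge\tfrac12c_1^4b-o(1). \label{flat}
\end{equation}

\subsection{The square root rule}

Put $z=\Phi^{-1}(1-p)+\Phi^{-1}(\cP)$. An estimate distributed as $\chi^2_\nu$ resolves a small feature when $\nu\simeq2z^2/\alpha^2$. The finite size correction restricts $\nu$ to about $2N_s/C_h$, where $C_h\ge1$ depends on the taper. This gives the rule
\begin{equation}
\alpha\gtrsim z\sqrt{C_h/N_s}. \label{old}
\end{equation}
For a taper $h$, the part of the estimate which pairs each spike with itself is $N_T^{-1}\sum_jh(t_j)^2$. Under $P_0$ its variance is $C_h\lambda^2/N_s$, which is the whole of the correction. The results below describe what can be achieved without this term.

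\section{Finite Size Limits for the Spectrum}

\subsection{A bound for every sample size}

\begin{theorem}\label{T1}
Let the link be admissible with Lipschitz constant $\ell$, and let $\eps\ell^2<1$. For every $\rho$,
\begin{equation}
\log\left[1+\frac{(\beta-p)^2}{p(1-p)}\right]\le\frac{\ell^4\,\alpha N_s}{2c_1^2(1-\eps^2\ell^4)}.
\end{equation}
\end{theorem}

For the link \ref{rect} with small $a$ and $\alpha$, the right side is close to $\sigma^2\alpha N_s/2$. The bandwidth does not appear, so the spike count does set a limit for all methods.

\subsection{Pairs of spikes}

To find the limit exactly, consider an idealized \emph{pair experiment}. In it one observes a Poisson process on the set of unordered pairs $\{s,t\}\subset D$. The intensity is $d\mu(s)d\mu(t)$ under the null hypothesis $P_0^*$ and $(1+r(s,t))d\mu(s)d\mu(t)$ under the alternative. The likelihood ratio is
\begin{equation}
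W=\exp\left(-\frac12\iint r\right)\prod_{\{s,t\}}\bigl(1+r(s,t)\bigr), \label{W}
\end{equation}
where the product runs over the observed pairs. Let $\beta^*$ be the greatest power at level $p$ in this experiment.

The same formula defines $W$ for a spike train, the product now running over all pairs of distinct spikes. These pairs are dependent, since about $N_s^2/2$ of them are determined by about $N_s$ spike times. The next theorem shows that the dependence has no effect on detection in the limit. Two sequences of distributions are said to \emph{merge} if their bounded Lipschitz distance tends to zero.

\begin{theorem}\label{T2}
Fix an admissible link and let $N_s\to\infty$ with $\alpha N_s$ bounded, the spectrum being otherwise arbitrary.
\begin{enumerate}
\item[(a)] $L-W\to0$ in probability under $P_0$.
\item[(b)] $L$ is uniformly integrable under $P_0$, and its distribution merges with that of $W$ under $P_0^*$. In particular $\beta-\beta^*\to0$.
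\item[(c)] Consider the test which rejects for large values of $\prod_{i<j}(1+r(t_i,t_j))$, calibrated to have level $p$ conditionally on the total number of spikes. Its power is $\beta-o(1)$.
\end{enumerate}
\end{theorem}

The test in (c) is calibrated by scattering the observed number of spikes uniformly over the trials. It requires no knowledge of the mean rate.

\section{Consequences for Experimental Design}

\begin{theorem}\label{T3}
(a) For every admissible link, as $N_s\to\infty$,
\begin{equation}
\frac{(\cP-p)^2}{9}\le\liminf N_s\alpha_*\le\limsup N_s\alpha_*<\infty .
\end{equation}
(b) Take a family of admissible links along which $\sigma\to0$ and $|c_1|/\sigma\to1$, such as \ref{rect} with $a\to0$. Along this family both $\liminf_{N_s\to\infty}\sigma^2N_s\alpha_*$ and $\limsup_{N_s\to\infty}\sigma^2N_s\alpha_*$ tend to $2z^2$.

In both parts the upper bound is attained by a flat band.
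\end{theorem}

In the low variance model the rule \ref{old} may therefore be replaced by
\begin{equation}
\alpha_*\simeq\frac{2z^2}{\sigma^2N_s}, \label{new}
\end{equation}
and by nothing smaller. Equation \ref{new} might suggest that a large enough variance removes the limit. Part (a) shows that no fixed admissible link does so.

As an illustration take $p=0.025$, $\cP=0.5$, $N_s=10^4$ and $a=1/3$. The leading order formulae \ref{old} (with $C_h=1.5$) and \ref{new} give $0.024$ and $0.007$. Theorem \ref{T1}, which involves no approximation, excludes every feature below $0.004$. Features near the limit are necessarily broad, because the area under $\hat r$ is $\sigma^2$. In this example the band has a width of about $8\lambda$.

\section{Finite Size Limits for the Coherency}

Let two cells with expected counts $N_1$ and $N_2$ be driven, through the same admissible link, by jointly stationary Gaussian processes. The cells fire independently given their rates. Let $\gamma_{\max}$ be the essential supremum of the coherence $|S_{12}|/\sqrt{S_{11}S_{22}}$. The null hypothesis is now that the two spike trains are independent, each retaining its own distribution.

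\begin{theorem}\label{T4}
Let $N_1,N_2\to\infty$ with $N_1/N_2$ bounded away from zero and infinity, and let both spectra have feature size $O(1/N_1)$. The greatest power differs by $o(1)$ from that of the pair experiment restricted to pairs with one member from each cell. If $\gamma_{\max}\sqrt{N_1N_2}\to0$ it tends to $p$. Conversely, a common drive with a flat band attains any given $\cP<1$ with $\gamma_{\max}=O(1/\sqrt{N_1N_2})$.
\end{theorem}

By comparison, assigning the coherence the smaller of the two corrected degrees of freedom leads to a confidence level of order at least $\min(N_1,N_2)^{-1/2}$.

\section{Bounded Rates and Periodic Modulation}\label{periodic}

The Gaussian assumption is now dropped. Fix $A>1$ and let $\beta_A(\alpha)$ be the supremum of $\beta$ over all stationary rates which have mean $\lambda$, take values in $[0,A\lambda]$ and have feature size at most $\alpha$. Let $N_{\max}$ be the largest number of spikes in any trial.

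\begin{theorem}\label{T5}
There is a constant $C$, depending only on $A$ and $p$, such that for all $0<\alpha\le1$, with $k_\pm=\log_A(1/\alpha)\pm9\log_AN_s$,
\begin{equation}
\min\{1,\,p+P_0(N_{\max}>k_+)\}-\frac{C}{N_s}\le\beta_A(\alpha)\le p+P_0(N_{\max}>k_-)+\frac{C}{N_s}. \label{sand}
\end{equation}
In particular, for a single trial the limit $\alpha_A=\inf\{\alpha:\beta_A(\alpha)\ge\cP\}$ satisfies
\begin{equation}
\log_A(1/\alpha_A)=N_s-\Phi^{-1}(\cP-p)\sqrt{N_s}+O(\log N_s). \label{expo}
\end{equation}
\end{theorem}

The upper bound on the power uses only the peak rate and the spectrum, although the test may use correlations of every order. The lower bound comes from a square wave whose frequency is drawn from a very wide range. Each realization has a line spectrum, but the population spectrum is almost flat. Each spike eliminates all but a fraction $1/A$ of the candidate waves.

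The frequencies involved are far outside the physiological range. The purpose of the example is to show that a polynomial limit needs more than boundedness of the rate. Mixing is not enough either. Redrawing the frequency and phase at the events of a Poisson process of rate $\eta$ makes the rate mixing. It multiplies $r$ by $e^{-\eta|\tau|}$, which does not increase $\alpha$, and changes the power by at most $\eta N_TT$, which may be made arbitrarily small.

\section{Summary}

For both classes of rate considered here the number of spikes limits what any analysis can detect, but the limit lies below the one obtained from the variance of standard estimators. For Gaussian driven rates it is attained by a sum over pairs of distinct spikes with lag weighting $\log(1+r(\tau))$. Table \ref{tab} collects the formulae. They concern doubly stochastic processes with a specified spectrum. Suppression by a refractory period, and the cost of searching over unknown bands, have not been treated.

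\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Setting & Smallest detectable size & Source\\ \hline
Standard estimators & $z\sqrt{C_h/N_s}$ & Eq.\ \ref{old}\\
Fixed admissible link & order $1/N_s$ & Theorem \ref{T3}(a)\\
Low variance Gaussian rate & $2z^2/(\sigma^2N_s)$ & Theorem \ref{T3}(b)\\
Coherence, weak spectra & order $1/\sqrt{N_1N_2}$ & Theorem \ref{T4}\\
Rate at most $A\lambda$, one trial & $A^{-N_s+O(\sqrt{N_s})}$ & Theorem \ref{T5}\\ \hline
\end{tabular}
\end{center}
\caption{Limits at large spike counts. The last four rows apply to arbitrary tests, under the conditions of the theorems cited.}\label{tab}
\end{table}

\appendix

\section{Derivation of the Finite Sample Bound}\label{appA}

In the appendices $n=\mu(D)$, which is $N_s$ for one cell, and $E_0$ and $E_0^*$ denote expectation under $P_0$ and $P_0^*$. Appendices \ref{appA} and \ref{appB} do not use stationarity. They require only that $D$ be a finite disjoint union of closed intervals, with $\mu$ uniform on each, and that $\rho$ be a continuous correlation kernel of operator norm at most $\eps$. Primes on random quantities denote independent copies, and $x=g-1$.

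For a random function $X$ define
\[
L_X=E_X\Bigl\{e^{-\int X}\prod_j(1+X(t_j))\Bigr\},
\]
which is the likelihood ratio when $X\ge-1$. The identity $E_0\prod_j(1+h(t_j))=\exp\int h$ gives the usual starting point of the second moment method (Ingster and Suslina, 2003),
\begin{equation}
E_0\{L_XL_Y\}=E\exp\int XY. \label{overlap}
\end{equation}
Here $X$ and $Y$ are independent and square integrable, and either both are at least $-1$ or both are bounded.

The right side is controlled by a decoupling inequality of the kind introduced by Klein et al.\ (1982). It will be deduced from Theorem 1(i) of Chen et al.\ (2015), which states the following. If centered jointly Gaussian vectors $V_i$ have covariances $\Sigma_i$, and their joint covariance is at most ${\rm diag}(p_i\Sigma_i)$, then $E\prod f_i(V_i)\le\prod(Ef_i(V_i)^{p_i})^{1/p_i}$ for all measurable $f_i\ge0$.

\begin{lemma}\label{dec}
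If $E|F(Z,Z')|<\infty$ then
\[
\log E\exp\int F(G,G')\le\frac n\eps\log Ee^{\eps F(Z,Z')}.
\]
\end{lemma}

\begin{proof}
First let $F$ be bounded and fix $\delta>0$. Partition $D$ into intervals of measure $w_i$ containing points $t_i$. By uniform continuity, the matrix $(\sqrt{w_iw_j}\rho(t_i,t_j))$ has norm at most $\eps+\delta$ once the partition is fine. The quoted theorem applies with $V_i=(G(t_i),G'(t_i))$, $p_i=(\eps+\delta)/w_i$ and $f_i=e^{w_iF}$. It gives the inequality for the Riemann sum, with $\eps+\delta$ in place of $\eps$.

The process $F(G(t),G'(t))$ is mean square continuous, as is seen by approximating $F$ in Gaussian $L^2$ by bounded continuous functions. The Riemann sums therefore converge boundedly in probability. Refine the partition and then let $\delta\to0$. For general $F$, truncate at $\pm K$ and let $K\to\infty$. Fatou's lemma applies on the left, and dominated convergence applies on the right when that side is finite.
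\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Gaussian concentration gives $Ee^{\theta x(Z)}\le e^{\theta^2\ell^2/2}$ for real $\theta$. Using this twice,
\[
Ee^{\eps x(Z)x(Z')}\le Ee^{\eps^2\ell^2x(Z')^2/2}=Ee^{\eps\ell Zx(Z')}\le Ee^{\eps^2\ell^4Z^2/2}=(1-\eps^2\ell^4)^{-1/2}.
\]
Equation \ref{overlap} and Lemma \ref{dec} now yield $\log E_0L^2\le n\eps\ell^4/[2(1-\eps^2\ell^4)]$. A best test $\phi$ may be taken to have size exactly $p$. Then $\beta-p=E_0\{(\phi-p)(L-1)\}$, so that $(\beta-p)^2\le p(1-p)(E_0L^2-1)$.
\end{proof}

\section{Derivation of the Pair Approximation}\label{appB}

Throughout this appendix $n\to\infty$ and $n\eps=O(1)$.

\subsection{Integrals over graphs}

Let $\cK$ be the set of continuous correlation kernels on $D$ with operator norm at most $\eps$. It is closed under pointwise products. Indeed, if $V$ is a centered process with covariance $\kappa_2$, then $\langle f,(\kappa_1\kappa_2)f\rangle=E\langle fV,\kappa_1fV\rangle\le\eps\|f\|^2$. The following contraction estimate is of the type used in central limit theorems for Gaussian functionals (Breuer and Major, 1983; Nualart and Peccati, 2005).

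\begin{lemma}\label{graph}
Attach a kernel $\kappa_e\in\cK$ to each edge $e=ab$ of a connected loopless multigraph on $v\ge2$ vertices. Let $I=\int_{D^v}\prod_e\kappa_e(t_a,t_b)$. Then $|I|\le n\eps$ if $v=2$, and $|I|\le\eps(n\eps)^{(v-1)/2}$ if $v\ge3$.
\end{lemma}

\begin{proof}
Parallel edges may be merged, so assume that the graph is simple. For $v=2$, $I=\langle1,\kappa1\rangle\le n\eps$. For $v\ge3$ write $\kappa_e(s,t)=\langle u_e(s),u_e(t)\rangle$ with unit vectors in a Hilbert space. Give vertex $a$ the tensor $T_a=\int\bigotimes_{e\ni a}u_e(t)$. Its squared Hilbert--Schmidt norm is $\iint\prod_{e\ni a}\kappa_e\le n\eps$, and $I$ is the contraction of these tensors along all edges.

Choose an edge $e=ab$ such that $b$ has another edge. Let $\kappa_a$ and $\kappa_b$ be the pointwise products of the other kernels at $a$ and at $b$, an empty product being one. The contraction of $T_a$ with $T_b$ has squared norm
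\[
\int_{D^4}\kappa_e(s,t)\kappa_b(t,t')\kappa_e(t',s')\kappa_a(s',s)={\rm tr}(\kappa_e\circ\kappa_b\circ\kappa_e\circ\kappa_a)\le\eps^3n,
\]
because $\kappa_e,\kappa_b\in\cK$ and $\kappa_a$ is positive semidefinite with trace $n$. By the Cauchy--Schwarz inequality, contracting two tensors along all their common edges gives a norm at most the product of their norms. Including the remaining vertices one at a time gives $|I|\le(\eps^3n)^{1/2}(n\eps)^{(v-2)/2}$.
\end{proof}

Now take a graph with a fixed number of vertices, none isolated. Its integral is $O(1)$ if every component has two vertices, in which case the graph will be called a \emph{matching}. Otherwise the integral is $O(\eps)$. Both bounds are uniform in the kernels and the edge multiplicities.

Call $\psi$ \emph{summable} if $\psi=\sum a_j\kappa_j$ with $\kappa_j\in\cK$ and $\sum|a_j|=O(1)$. The two bounds extend to summable kernels, and products of summable kernels are summable. Let $U(\psi)$ be the sum of $\psi$ over the observed pairs, in either experiment.

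For a real function $y$ with $Ey(Z)=0$ and $\|y\|^2=Ey(Z)^2<\infty$, let $r_y$ be the covariance of $y(G)$. It is summable by equation \ref{herm}. Let $W_y$ be given by equation \ref{W} with $r_y$ in place of $r$, and write $L_y$ for $L_{y(G)}$. Below, $y$ is a fixed real trigonometric polynomial, with arbitrary frequencies and $Ey(Z)=0$. Such functions approximate $x$ arbitrarily well in $\|\cdot\|$.

\subsection{Truncation and second moments}

Put $x_n=\min(g,\sqrt n)+\delta_n-1$, where
\[
\delta_n=E(g(Z)-\sqrt n)_+\le n^{-1}E\{g(Z)^3;\,g(Z)>\sqrt n\}=o(1/n).
\]
Then $x_n$ has mean zero, $|x_n|=O(\sqrt n)$ and $\|x_n-x\|\to0$. The spike trains with links $1+x$ and $1+x_n$ can be coupled so that the expected number of differing spikes is at most $2n\delta_n$. Hence
\begin{equation}
E_0|L-L_{x_n}|\to0. \label{trunc}
\end{equation}

Let each of $u$ and $w$ be either $x$ or $y$, and write $y_n=y$. It will be shown that
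\begin{equation}
E_0\{L_{u_n}L_{w_n}\}=\exp\Bigl(\frac12\iint r_ur_w\Bigr)+o(1)=E_0^*\{W_uW_w\}+o(1). \label{gram}
\end{equation}
The second equality is the Poisson product identity in the space of pairs. By equation \ref{overlap}, the left side is $Ee^Q$ with $Q=\int u_n(G)w_n(G')$.

For any centered $F$, the Hermite expansion and the case $v=2$ of Lemma \ref{graph} give
\begin{equation}
{\rm var}\Bigl\{\int F(G,G')\Bigr\}\le n\eps\,EF(Z,Z')^2. \label{var}
\end{equation}
If $F$ is a polynomial, Wick's formula expresses the $v$th cumulant of $\int F(G,G')$ as a fixed linear combination of integrals over connected graphs on $v$ vertices. These tend to zero for $v\ge3$. The distribution of the integral therefore merges with the centered normal distribution of the same variance. By equation \ref{var} and polynomial approximation of $u(Z)w(Z')$, the same holds for $Q$, whose variance is $\iint r_ur_w+o(1)$.

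It remains to pass to the exponential. Apply Lemma \ref{dec} together with $e^t\le1+t+t^2e^{|t|}/2$ to obtain
\[
\log Ee^{2Q}\le2n\eps\|u_n\|^2\|w_n\|^2\exp\bigl(2\eps\sup|u_n|\sup|w_n|\bigr)=O(1).
\]
Thus $e^Q$ is uniformly integrable and equation \ref{gram} follows. In particular $L_{x_n}$ is bounded in $L^2(P_0)$, and by equation \ref{trunc} $L$ is uniformly integrable.

\subsection{Moments of pair sums}

For fixed $k\ge1$ and summable $\psi_1,\dots,\psi_k$, the claim is that
\begin{equation}
E_0\Bigl\{L_y\prod_{i=1}^kU(\psi_i)\Bigr\}=E_0^*\Bigl\{W_y\prod_{i=1}^kU(\psi_i)\Bigr\}+O(\eps). \label{mom}
\end{equation}
The case $y=0$ is included. Both sides are evaluated by the multivariate Mecke formula (Last and Penrose, 2017, chapter 4). It equates the expected sum of a function over distinct $v$-tuples of Poisson points to its integral against the $v$-fold intensity, with those $v$ points added to the process. In the pair experiment this gives
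\begin{equation}
E_0^*\Bigl\{W_y\prod_iU(\psi_i)\Bigr\}=\sum_\pi\prod_{J\in\pi}\frac12\iint(1+r_y)\prod_{i\in J}\psi_i, \label{pairmom}
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,k\}$.

For the spike train, write each $U(\psi_i)$ as half a sum over ordered pairs, and group terms according to which of the $2k$ spike indices coincide. Each pattern is a loopless multigraph with edges $a_ib_i$ on $v\le2k$ vertices, none isolated. Its contribution is
\begin{equation}
2^{-k}\int_{D^v}M_v\prod_i\psi_i(t_{a_i},t_{b_i}),\qquad M_v=E\prod_{a=1}^v\bigl(1+y(G(t_a))\bigr). \label{pattern}
\end{equation}
Since $y$ is a trigonometric polynomial, $M_v$ is a fixed finite linear combination of functions $\exp(-\sum_{a<b}\omega_a\omega_b\rho(t_a,t_b))$. It is thus a power series in the $\rho(t_a,t_b)$ with fixed, absolutely summable coefficients. Each monomial adds edges to the graph. By Lemma \ref{graph}, the terms whose enlarged graph is not a matching contribute $O(\eps)$ in total.

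In the surviving terms the original pattern is a matching and the monomial involves only matched vertices. The sum of these monomials is $M_v$ with all other correlations set to zero, which is the product of $1+r_y$ over the matched pairs. A partition $\pi$ corresponds to $\prod_{J\in\pi}2^{|J|-1}$ matching patterns, one for each choice of relative orientations. With the factor $2^{-k}$ this reproduces equation \ref{pairmom}, and proves equation \ref{mom}.

\subsection{The likelihood ratio}

Let $e_k$ be the $k$th elementary symmetric function of the values of $r$ at the observed pairs. Put
\[
W^{(m)}=\exp\Bigl(-\frac12\iint r\Bigr)\sum_{k\le m}e_k .
\]
The prefactor is at most one, and by Newton's identities the sum is a fixed polynomial in $U(r),\dots,U(r^m)$. For complex $\theta$ and real $t$, $|1+\theta t|^2\le\exp(2t\,{\rm Re}\,\theta+|\theta|^2t^2)$. Cauchy's estimate for $\prod(1+\theta r)$ on the circle $|\theta|=2$ therefore gives
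\begin{equation}
|W-W^{(m)}|\le2^{-m}R,\qquad R=\exp\bigl(2|U(r)|+2U(r^2)\bigr). \label{tail}
\end{equation}
If $\psi$ is summable then so is $e^\psi-1$, and hence
\begin{equation}
\log E_0^*e^{U(\psi)}=\frac12\iint(e^\psi-1)=O(1). \label{mgf}
\end{equation}
It follows that $E_0^*R^2=O(1)$. Under $P_0$, $R$ is bounded in probability, by equation \ref{mom} with $y=0$ and $k=2$.

Let $\|\cdot\|_0$ and $\|\cdot\|_*$ be the norms of $L^2(P_0)$ and $L^2(P_0^*)$. Expanding the squares and using equations \ref{gram} and \ref{mom},
\begin{align*}
\|L_{x_n}-L_y\|_0&=\|W-W_y\|_*+o(1),\\
\|L_y-W^{(m)}\|_0&=\|W_y-W^{(m)}\|_*+o(1).
\end{align*}
The coefficients of $r-r_y$ in powers of $\rho$ have absolute sum at most $\|x-y\|\,\|x+y\|$. The formula $E_0^*\{W_uW_w\}=\exp(\frac12\iint r_ur_w)$ then gives $\|W-W_y\|_*^2\le C\|x-y\|$ when $\|x-y\|\le1$, with $C$ independent of $y$ and $n$. The triangle inequality and equation \ref{tail} yield
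\[
\limsup\|L_{x_n}-W^{(m)}\|_0\le2(C\|x-y\|)^{1/2}+C'2^{-m}.
\]
The left side does not involve $y$, so the first term on the right may be dropped. Letting $m\to\infty$ and using equations \ref{trunc} and \ref{tail} proves part (a) of Theorem \ref{T2}.

By equation \ref{mgf}, every subsequential limit of $(U(r),\dots,U(r^m))$ under $P_0^*$ has a finite moment generating function and is determined by its moments. By equation \ref{mom}, the distributions of this vector in the two experiments merge. So do those of $W^{(m)}$ and, by equation \ref{tail}, those of $W$. With (a) this gives the distributional statement in (b). The argument applies jointly to any fixed number of kernels $\rho\in\cK$, since equation \ref{mom} allows arbitrary summable kernels.

For two hypotheses with densities $L_0$ and $L$ relative to $P_0$, the Neyman--Pearson lemma gives
\begin{equation}
\beta=\min_{0\le t\le1/p}\bigl[tp+E_0(L-tL_0)_+\bigr]. \label{np}
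\end{equation}
The same formula holds in the pair experiment, where $W$ is bounded in $L^2$. The bracket is uniformly Lipschitz in $t$. Merging of the joint distributions of the densities, together with uniform integrability, therefore implies that the best powers differ by $o(1)$. Taking $L_0=1$ completes (b).

\subsection{Conditional calibration}

Take one sequence of independent uniform points of $D$, and integers $j\le j'$ which are both $n(1+o(1))$. The values of $U(\psi)$ computed from the first $j$ and the first $j'$ points differ by a sum over $o(n^2)$ pairs. The second moment of this sum contains $o(n^2)$ terms with identical pairs, $o(n^3)$ with pairs sharing one point, and $o(n^4)$ with disjoint pairs. By Lemma \ref{graph} these terms are respectively $O(n^{-2})$, $O(\eps n^{-3})$ and $O(n^{-4})$. The difference thus tends to zero in mean square, and the same count shows that each value is bounded in mean square.

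By equation \ref{tail}, the two values of $W$ differ by $o(1)$ in probability. The total count $N$ satisfies $N/n\to1$ in probability. Hence the conditional distribution of $W$ given $N$ merges, in probability, with its unconditional distribution.

For a variable $V$ with values in $[0,K]$, let $q(V)=\min_{0\le t\le K}[tp+E(V-t)_+]$. This is the largest value of $E\{\phi V\}$ over tests of level $p$. It is attained by rejecting for large $V$, and is continuous in the distribution of $V$. The conditional test $\phi$ attains it, given $N$, for $V=W\wedge K$. Therefore
\begin{align*}
E_0\{\phi L\}&\ge E_0\{\phi\,(W\wedge K)\}-o(1)=q(W\wedge K)+o(1)\\
&=q(L\wedge K)+o(1)\ge\beta-E_0(L-K)_+-o(1).
\end{align*}
Letting $K\to\infty$ and using uniform integrability proves (c). \qed

\section{Derivation of the Design Limits}

The Hellinger affinity of the pair experiment is
\begin{equation}
H=E_0^*\sqrt W=\exp\Bigl(-\frac14\iint(\sqrt{1+r}-1)^2\Bigr)\le\exp\Bigl(-\frac{d^2}{8(1+\sigma^2)}\Bigr), \label{aff}
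\end{equation}
where the inequality uses $r\le\sigma^2$. Two standard facts will be used. Firstly $(\beta^*-p)^2\le1-H^2$. Secondly the two error probabilities of the test $W>1$ sum to at most $H$.

\subsection{Proof of Theorem \ref{T3}(a)}

For the upper bound take the flat band. By equations \ref{flat} and \ref{aff}, a large fixed $b$ gives $\limsup H<\min(p,1-\cP)$. Theorem \ref{T2} then shows that eventually $\beta\ge\cP$, so that $N_s\alpha_*\le\sigma^2b$.

For the lower bound, split the series \ref{herm} into its even and odd parts $r_e$ and $r_o$, regarded as functions of $\rho\in[-1,1]$. Then $r_e\ge0$ and $\rho r_o\ge0$. Since $g\ge0$, both $1+r_e+r_o$ and $1+r_e-r_o$ are non-negative. The key inequality is
\begin{equation}
r_o^2\le4\rho^2+5r_e+r_e^2. \label{key}
\end{equation}
For $|\rho|>1/2$ it follows from $|r_o|\le1+r_e$.

For $|\rho|\le1/2$, let $Y$ and $Y'$ be independent with density $g$ relative to the standard normal distribution, and put $\xi=\rho^2/(1-\rho^2)$. The bivariate normal density gives
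\[
1+r_e\pm r_o=(1-\rho^2)^{-1/2}E\exp\Bigl(-\frac\xi2(Y^2+Y'^2)\pm\frac{\rho YY'}{1-\rho^2}\Bigr).
\]
Multiply the two expressions and apply the Cauchy--Schwarz and Jensen inequalities to obtain
\[
(1+r_e)^2-r_o^2\ge\exp(-2\xi EY^2)\ge1-2\xi EY^2 .
\]
Now $EY^2=1+\sqrt2c_2\le\frac32+c_2^2$, $\xi\le\frac43\rho^2$ and $c_2^2\rho^2\le r_e$. Hence $2\xi EY^2\le4\rho^2+3r_e$, which proves equation \ref{key}.

Considering the cases $|r_o|\ge2|\rho|$ and $|r_o|<2|\rho|$ separately, it follows that $r_o^2\le2\rho r_o+5r_e+r_e^2$. If $r_e\le1$ this gives $r^2\le2r_e^2+2r_o^2\le14r_e+4\rho r_o$. If $r_e>1$ then $|r|\le1+2r_e\le3r_e$. In either case
\[
(\sqrt{1+r}-1)^2\le\min(r^2,|r|)\le14r_e+4\rho r_o .
\]
Every $\iint\rho^k$ is non-negative. Therefore
\[
\iint r_e\le\iint r\le\alpha n,\qquad \iint\rho r_o\le\iint\rho r=E\langle G,rG\rangle\le\alpha n .
\]
Consequently
\[
(\beta^*-p)^2\le1-H^2\le\frac12\iint(\sqrt{1+r}-1)^2\le9\alpha n .
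\]
Apply Theorem \ref{T2} to any sequence of spectra with $\beta\ge\cP$ and $\alpha n$ bounded. It gives $\liminf\alpha n\ge(\cP-p)^2/9$, as required. \qed

\subsection{Proof of Theorem \ref{T3}(b)}

Since $|r|\le\sigma^2$, for fixed real $\theta$ and small $\sigma$,
\[
\log E_0^*e^{i\theta\log W}=\frac12\iint\bigl[(1+r)^{i\theta}-1-i\theta r\bigr]=-\frac{d^2}{2}(\theta^2+i\theta)+O(\sigma^2d^2).
\]
As $\sigma\to0$ with $d$ bounded, the distribution of $\log W$ thus merges with the normal distribution of mean $-d^2/2$ and variance $d^2$. Also $E_0^*W^2=e^{d^2}$. By equation \ref{np},
\[
\beta^*-\Phi\bigl(d-\Phi^{-1}(1-p)\bigr)\to0,
\]
uniformly over pair experiments with $d$ bounded.

Fix $0<\eta<z$ and a link far enough along the family. If $\sigma^2\alpha n\le2(z-\eta)^2$ then $d\le z-\eta$ by equation \ref{basic}, so $\beta^*$ is below $\cP$ by a fixed margin. Theorem \ref{T2} gives $\beta<\cP$ for large $n$. Conversely, take the flat band with $c_1^4b=2(z+\eta)^2$. By equation \ref{flat} and Theorem \ref{T2} it has $\beta>\cP$ for large $n$, while $\sigma^2\alpha n\le2(z+\eta)^2\sigma^4/c_1^4$. Since $\eta$ is arbitrary the result follows. \qed

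\subsection{Proof of Theorem \ref{T4}}

Let $D=D_1\cup D_2$ contain the trials of both cells, with $d\mu=\lambda_i\,dt$ on $D_i$. The norm of a positive semidefinite block operator is at most the sum of the norms of its diagonal blocks. The Gaussian correlation kernel on $D$ therefore has norm $O(1/n)$ under both hypotheses. The joint form of Theorem \ref{T2}(b), with equation \ref{np}, shows that the best power differs by $o(1)$ from that for the two corresponding pair processes.

In those processes the pairs within a cell have the same distribution under both hypotheses, and are independent of the cross pairs. They may therefore be discarded. For the cross pairs,
\[
d^2=\iint_{D_1\times D_2}r_{12}^2\le N_TT\lambda_1\lambda_2\int|\hat r_{12}|^2df\le(1+o(1))\,\sigma^2\gamma_{\max}\sqrt{N_1N_2}.
\]
The last step uses $S_{12}=\lambda_1\lambda_2\hat r_{12}$, $S_{ii}=\lambda_i(1+o(1))$ and $\int|\hat r_{12}|df\le\int(\hat r_{11}\hat r_{22})^{1/2}df\le\sigma^2$. The $\chi^2$ divergence is $e^{d^2}-1$, so the power tends to $p$ when $\gamma_{\max}\sqrt{N_1N_2}\to0$.

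For the converse, drive both cells by one flat band process, with $b=N_1\lambda_1/(2B)$ fixed. As in equation \ref{flat}, both feature sizes $\alpha_i$ are $O(1/N_1)$ and $d^2\ge c_1^4bN_2/N_1-o(1)$. The affinity is again at most $\exp(-d^2/[8(1+\sigma^2)])$, so a large $b$ gives power $\cP$. Finally $\gamma_{\max}\le\sqrt{\alpha_1\alpha_2}=O(1/\sqrt{N_1N_2})$. \qed

\section{Derivation of the Limit for Bounded Rates}

Write $m=\lambda T$, so that $1\le m\le n$ and $N_T\le n$. By enlarging $C$, $n$ may be assumed large. The threshold is analogous to that in the approximation of channel outputs by random codebooks (Han and Verd\'u, 1993). Here $1/\alpha$ takes the place of the codebook size, and only second moments of the input are available.

\subsection{Upper bound on the power}

If $k_-<0$ there is nothing to prove. Otherwise $\alpha\le\alpha A^{k_-}=n^{-9}$. Consider one trial, and let $Y=\int X$ over that trial. By equation \ref{basic}, $EY^2\le\alpha m$. Define $\tilde X$ by
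\begin{align*}
1+\tilde X&=\frac{1+X}{1+Y/m}&&\mbox{if }Y\ge0,\\
A-1-\tilde X&=\frac{(A-1)(A-1-X)}{A-1-Y/m}&&\mbox{if }Y<0.
\end{align*}
Then $0\le1+\tilde X\le A$, $\int\tilde X=0$ and $\int|X-\tilde X|=|Y|$. Coupling the two spike trains gives $E_0|L_X-L_{\tilde X}|\le2E|Y|=O(n^{-4})$.

Put $u=m^{-1}\int\tilde X\tilde X'$. Since $\sigma^2\le A-1$, equation \ref{basic} gives $E(\int XX')^2=\iint r^2\le A\alpha m$. Also $|mu-\int XX'|\le A(|Y|+|Y'|)$. Hence $Eu^2\le9A^2\alpha/m$. Moreover $1+u=m^{-1}\int(1+\tilde X)(1+\tilde X')$ lies in $[0,A]$.

Under $P_0$, given that the trial has $N=j$ spikes, $L_{\tilde X}$ has mean one and second moment $E(1+u)^j$. Considering the cases $j|u|\le1$ and $j|u|>1$ shows that
\[
(1+u)^j-1\le2j|u|+A^jj^2u^2.
\]
Since $E_0N=m$ and $E_0N^2\le2m^2$,
\[
E_0\{(L_{\tilde X}-1)^2;\,N\le k_-\}\le6A\sqrt{\alpha m}+18A^2m\,\alpha A^{k_-}=O(n^{-4}).
\]
The distributions of one trial under the two hypotheses, restricted to $\{N\le k_-\}$, are thus within $O(n^{-2})$ in total variation. Such distances add at most linearly under products of sub-probability measures. The distributions of the whole record, restricted to $\{N_{\max}\le k_-\}$, are therefore within $O(1/n)$.

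Under the alternative, a test of level $p$ consequently rejects on this event with probability at most $p+O(1/n)$. The complementary event has probability at most $P_0(N_{\max}>k_-)+O(1/n)$. This is the upper bound in equation \ref{sand}.

\subsection{The square wave}

Let $J$ be the least integer exceeding $k_+$. If $J>2n$ then $P_0(N_{\max}\ge J)\le1/n$ by Chebyshev's inequality, and the trivial test suffices. Assume that $J\le2n$ and put $f_1=2An^2/(\alpha T)$, so that $f_1T\ge J$.

In each trial draw $\Omega$ uniformly from $[f_1,2f_1]$ and, independently, $\Theta$ uniformly from $[0,1)$. Let the rate be $A\lambda$ when the fractional part of $\Omega t+\Theta$ is less than $1/A$, and zero otherwise. This rate is stationary with mean $\lambda$. The $l$th harmonic of $X$ is spread uniformly over an interval of length $lf_1$, and the positive harmonics have total power $(A-1)/2$. The feature size is thus at most $\lambda(A-1)/(2f_1)\le\alpha$.

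Complete periods contribute nothing to $\int X$, so $|\int X|\le A\lambda/f_1\le m/(2n^2)$ in each trial. The vector of spike counts is therefore within $1/(2n)$ in total variation of its null distribution.

The test uses the grid
\[
\omega\in f_1+\frac{1}{JT}\{0,1,\dots,\lfloor Jf_1T\rfloor\},\qquad\theta\in\frac1J\{0,1,\dots,J-1\},
\]
which has $O(n^4/\alpha)$ points. If $N_{\max}\ge J$, select $J$ spikes at random from the first trial which has that many. Reject if, for some grid point, all their phases $\omega t_j+\theta$ lie in $(-2/J,1/A)$ modulo one.

Under the alternative such a grid point always exists, since rounding $\Omega$ and $\Theta$ down lowers each phase by less than $2/J$. Under $P_0$ the selected times are independent and uniform. Since $\omega T\ge J$, a given grid point succeeds with probability at most
\[
\Bigl[\Bigl(\frac1A+\frac2J\Bigr)\Bigl(1+\frac1J\Bigr)\Bigr]^J\le e^{2A+1}A^{-J}\le e^{2A+1}\alpha n^{-9}.
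\]
The null probability $\delta$ of rejecting in this way is thus $O(n^{-5})$.

If $N_{\max}<J$, reject with probability $\min\{1,(p-\delta)/\pi_0\}$, where $\pi_0=P_0(N_{\max}<J)$. The complete test has level $p$. Its power is at least $1-\pi_0+\min(\pi_0,p-\delta)-1/(2n)$, which gives the lower bound in equation \ref{sand}.

For a single trial $N_{\max}$ is Poisson with mean $n$ under $P_0$. The Berry--Esseen theorem gives $P_0(N_{\max}>k)=\Phi((n-k)/\sqrt n)+O(n^{-1/2})$ uniformly in $k$. Substituting this in equation \ref{sand} yields equation \ref{expo}. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bartlett, M. S. (1963). The spectral analysis of point processes. \emph{J. R. Statist. Soc. B}, 25:264--296.
\item Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 13:425--441.
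\item Cadre, B., Massiot, G., and Truquet, L. (2016). A nonparametric test for Cox processes. arXiv:1603.06786.
\item Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689. arXiv:1306.2410.
\item Decreusefond, L., Schulte, M., and Th\"ale, C. (2016). Functional Poisson approximation in Kantorovich--Rubinstein distance with applications to U-statistics and stochastic geometry. \emph{Ann. Probab.}, 44:2147--2197.
\item Guan, Y. (2006). A composite likelihood approach in fitting spatial point process models. \emph{J. Amer. Statist. Assoc.}, 101:1502--1512.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39:752--772.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
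\item Jarvis, M. R. and Mitra, P. P. (2001). Sampling properties of the spectrum and coherency of sequences of action potentials. \emph{Neural Comput.}, 13:717--749. arXiv:physics/0002053.
\item Klein, A., Landau, L. J., and Shucker, D. S. (1982). Decoupling inequalities for stationary Gaussian processes. \emph{Ann. Probab.}, 10:702--708.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Masry, E. (1978). Poisson sampling and spectral estimation of continuous-time processes. \emph{IEEE Trans. Inform. Theory}, 24:173--183.
\item Mastrilli, G. (2025). Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.
\item Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.}, 33:177--193.
\item Rajala, T., Olhede, S. C., Grainger, J. P., and Murrell, D. J. (2023). What is the Fourier transform of a spatial point process? \emph{IEEE Trans. Inform. Theory}, 69. arXiv:2009.01474.
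\item Silverman, B. and Brown, T. (1978). Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.}, 15:815--825.
\item Tchouanti, J., L\"ocherbach, E., Reynaud-Bouret, P., and Tanr\'e, E. (2024). Separation rates for the detection of synchronization of interacting point processes in a mean field frame. Application to neuroscience. arXiv:2402.01919.
\item Waagepetersen, R. P. (2007). An estimating function approach to inference for inhomogeneous Neyman--Scott processes. \emph{Biometrics}, 63:252--258.
\end{list}

\end{document}
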